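# Loss of uniform boundary observability for the spectral collocation of the elasticity system with variable density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boumimez and Castro obtained a boundary observability inequality, uniform in the degree $N$, for the Legendre collocation of the homogeneous elasticity system in a cube, by adding one boundary term. We show that it does not extend to all smooth densities, whatever boundary derivatives and polynomial weights are added. In every dimension we construct a $C^\infty$ density, equal to 1 outside a small cube and close to 1 in $C^{1,\alpha}$, $\alpha<1$, for which the continuous system is observable. For every observation time and all large $N$, the discrete system has solutions of unit energy that are smaller than any power of $1/N$ outside that cube. We also find how many of the highest Legendre degrees must be observed, with polynomial weights, to repair the inequality. For $C^s$ densities, $s>1$, that satisfy a multiplier condition, the highest $N^\theta$ degrees suffice in large time if $\theta>1/s$, and do not suffice in general if $\theta<1/s$. As an application we obtain smooth initial data whose discrete controls grow faster than any power of $N$ along a subsequence.

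**Keywords:** Observability, Controllability, Elasticity systems, Spectral collocation methods, Aliasing.

## 1 Introduction

Let an isotropic elastic body with density $\rho>0$ occupy $\Omega=(-1,1)^d$, $d\ge1$, and be clamped at its boundary. Its displacement satisfies
$$\rho\,\phi_{tt}-\Delta^*\phi=0\ \text{ in }(0,T)\times\Omega,\qquad \phi=0\ \text{ on }(0,T)\times\partial\Omega,\tag{1}$$
where $\Delta^*=\mu\Delta+(\lambda+\mu)\nabla\operatorname{div}$ and $\lambda,\mu>0$ are constants. Let $\Gamma$ be the union of the faces $x_l=1$, let $\nu$ be the exterior normal, and put
$$B_1\phi=\mu\,\partial_\nu\phi+(\lambda+\mu)\nu\operatorname{div}\phi,\qquad B_2\phi=\mu\,\partial_\nu^2\phi+(\lambda+\mu)\nu\,\partial_\nu\operatorname{div}\phi .$$
Write $m(x)=x+(1,\dots,1)$ and suppose that $\rho\in C^1(\overline\Omega)$ satisfies
$$\rho+m\cdot\nabla\rho\ge\kappa\rho\quad\text{for some }0<\kappa\le1.\tag{2}$$
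The classical multiplier argument [1, 2] then bounds the energy of (1) by a multiple of $\int_0^T\!\int_\Gamma|B_1\phi|^2$, provided that
$$T>T_\rho:=\frac{4\sqrt{d\max\rho}}{\kappa\sqrt\mu}.$$
In particular, observability survives every $C^1$-small perturbation of $\rho=1$.

To approximate boundary controls one needs a discrete version of this inequality with a uniform constant. Standard finite differences and finite elements do not have one [3], because some numerical waves have vanishing group velocity. See [4] for a recent classification of one-dimensional schemes, and [5] for waves trapped by nonuniform meshes and variable coefficients. Uniformity also fails for the Legendre–Galerkin method [6], for which several remedies were studied numerically in [7].

For Legendre collocation with $\rho=1$, Boumimez and Castro recover uniformity by adding one boundary term, first for the wave equation [8] and then for elasticity [9]. The inequality in [9] is
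$$C_1E^N\le\int_0^T\!\!\int_\Gamma|B_1\phi^N|^2+C_2\int_0^T\!\!\int_{\partial\Omega}|B_2\phi^N|^2,\tag{3}$$
where $E^N$ is the energy of the discrete solution $\phi^N$. It is suggested in [8, Remark 2] that the method adapts to other equations whose continuous controllability is known.

Here we show that a small smooth inclusion can destroy (3), for every $T$. The inequality cannot be repaired by higher derivatives on the boundary, by polynomial weights, by observing the whole exterior of the inclusion, or by finitely many further scalar observations. Under (2) it can be repaired by observing a band of the highest Legendre degrees. For $C^s$ densities we prove that the critical width of this band is $N^{1/s+o(1)}$.

The example rests on aliasing. In the variable $z=\arcsin x_1$, a density with wave number $2k\ll N$ does not resonantly couple the waves with wave numbers $\pm(N-k)$. On the collocation nodes it does, since $2N-2k$ cannot be distinguished there from $-2k$. A spectral gap opens, and a wave packet at its edge stays in place. Packets of this kind are classical in periodic media (see [10]). The use of oscillating patches that accumulate at a point comes from Castro and Zuazua [11], who showed in this way that continuous observability fails for some Hölder densities. In our example the continuous system is observable, and the trapping is caused by the scheme alone.

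Section 2 contains the example and the matching positive result. Section 3 gives the consequence for discrete controls.

## 2 Spectral collocation method with variable density

Let $L_n$ be the Legendre polynomials. The Legendre–Gauss–Lobatto nodes are the points of $\overline\Omega$ whose coordinates are roots of $(1-x^2)L_N'(x)$. We denote the interior nodes by $C^\Omega$. Let $\mathbb P_N$ be the space of polynomials of degree at most $N$ in each variable, and let $V_N$ be the space of fields in $\mathbb P_N^d$ that vanish on $\partial\Omega$. The collocation approximation of (1) is
$$\phi^N(t)\in V_N,\qquad \rho\,\phi^N_{tt}-\Delta^*\phi^N=0\ \text{ on }(0,T)\times C^\Omega.\tag{4}$$
Let $(\cdot,\cdot)_N$ and $\|\cdot\|_N$ be the inner product and norm given by the Gauss–Lobatto quadrature. System (4) conserves
$$E^N=\tfrac12\left((\rho\phi^N_t,\phi^N_t)_N+\mu\|\nabla\phi^N\|_N^2+(\lambda+\mu)\|\operatorname{div}\phi^N\|_N^2\right).$$
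For $K\ge1$, let $\Pi_K$ be the projection that keeps the terms $L_{n_1}(x_1)\cdots L_{n_d}(x_d)$ with $\max_l n_l>N-K$. We call a linear form $\Lambda$ on $V_N\times V_N$ *normalized* if $|\Lambda(\phi^0,\phi^1)|\le|\phi^0|_{L^2}+|\phi^1|_{L^2}$. For noninteger $s$, $C^s$ is the Hölder space.

Our main result is the following. When $\theta=0$ we read $1/\theta=\infty$, so that the density is $C^\infty$.

**Theorem 1.** *Let $0\le\theta<1$, $1\le s_0<\min\{2,1/\theta\}$, $0<\varepsilon<1/2$ and $U=(-\varepsilon,\varepsilon)^d$. Let $R_N$ be positive integers with $\log R_N=o(\log N)$, and put $K_N=N^\theta R_N$. There is a density $\rho$ such that*
$$\rho\in C^s(\overline\Omega)\ \text{ for all }s<1/\theta,\qquad \rho=1\ \text{ outside }U,\qquad\|\rho-1\|_{C^{s_0}}<\varepsilon,$$
*with the following property. For every $T>0$, every $N\ge N_0(T)$ and any normalized forms $\Lambda_1,\dots,\Lambda_{R_N}$, system (4) has a solution with $E^N=1$ that satisfies, for $0\le t\le T$,*
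$$\sup_{\overline\Omega\setminus U}\big(|\phi^N|+|\phi^N_t|\big)+|\Pi_{K_N}\phi^N|_{L^2}+|\Pi_{K_N}\phi^N_t|_{L^2}+\max_i|\Lambda_i(\phi^N,\phi^N_t)|\le e^{-R_N}.\tag{5}$$

The relation between $\theta$ and $s$ cannot be improved.

**Theorem 2.** *Let $s>1$, let $\rho\in C^s(\overline\Omega)$ be positive and satisfy (2), and let $T>T_\rho$. Let $K_N\le N$ be integers with $K_N/N^{1/s}\to\infty$. There is $C>0$ such that, for all large $N$, every solution of (4) satisfies*
$$CE^N\le\int_0^T\!\!\int_\Gamma\big(|B_1\phi^N|^2+|B_2\phi^N|^2\big)+N^6\int_0^T\big(|\Pi_{K_N}\phi^N|_{L^2}^2+|\Pi_{K_N}\phi_t^N|_{L^2}^2\big).\tag{6}$$

**Remark 1.** Take $R_N\ge(\log N)^2$ in Theorem 1. Markov's inequality on the boxes $\{\pm x_l\ge\varepsilon\}$ shows that each space derivative of $\phi^N$ is smaller on $\partial\Omega$ than any power of $1/N$. Hence (3) fails, and so does (6) with $K_N\le N^\theta$, whatever polynomial weights are inserted. For small $\varepsilon$ the same density satisfies (2), with $T_\rho$ as close as we wish to $4\sqrt{d/\mu}$. By Theorem 2 it satisfies (6) with $K_N=\lceil N^{\theta'}\rceil$ for every $\theta'\in(\theta,1)$.

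**Remark 2.** The smooth density we construct is neither analytic nor close to 1 in $C^2$, and we make no claim about (3) for such densities. We do not decide the borderline case $K_N\asymp N^{1/s}$, and the weight $N^6$ is not optimized.

We recall some facts before giving the proofs (see [12]). The quadrature is exact up to degree $2N-1$ in each variable. The Legendre products are orthogonal for $(\cdot,\cdot)_N$, and for $p\in\mathbb P_N$,
$$|p|_{L^2}\le\|p\|_N\le3^{d/2}|p|_{L^2},\qquad|\nabla p|_{L^2}\le CN^2|p|_{L^2},\qquad\sup|p|\le CN^d|p|_{L^2}.\tag{7}$$
Exactness allows integration by parts in $(\cdot,\cdot)_N$, one variable at a time. Consequently, if $w(t)\in V_N$ satisfies $\rho w_{tt}-\Delta^*w=f$ on $C^\Omega$, its energy satisfies
$$\frac{d}{dt}E^N=(f,w_t)_N.\tag{8}$$

For the example we use the variables $x_l=\sin z_l$ and write $\bar N=N+\frac12$. In one variable, a direct computation gives
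$$\cos^{3/2}z\;\partial_x^2\big(\cos^{1/2}z\;Y\big)=Y_{zz}+\big(\tfrac14-V\big)Y,\qquad V=\frac{3}{4\cos^2z}.\tag{9}$$
The first lemma is a form of the classical asymptotics of the nodes.

**Lemma 1.** *For large $N$ there is a function $\Theta$, holomorphic in $|z|<3/4$ and real for real $z$, such that $\Theta'=\bar N+O(1/N)$ uniformly, and $\Theta(z)\in\pi\mathbb Z$ at the real zeros of $L_N'(\sin z)$.*

*Proof.* The function $y=(1-x^2)L_N'$ solves $(1-x^2)y''+N(N+1)y=0$. By (9), $y\cos^{-1/2}z$ solves $Y''+(\bar N^2-V)Y=0$. Consider the equation
$$A(z)=1-\frac1{2\bar N}\int_0^\infty(1-e^{-2\bar N\xi})\,(VA)(z+i\xi)\,d\xi$$
for bounded holomorphic functions in the strip $|\operatorname{Re}z|<1$. There $|V|\le Ce^{-2|\operatorname{Im}z|}$, so the contraction principle gives a solution $A=1+O(1/N)$. Differentiating and integrating by parts, we find $A''+2i\bar NA'=VA$. Thus $e^{i\bar Nz}A$ solves the equation for $Y$, and on the real axis it is independent of its conjugate.

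It follows that $y\cos^{-1/2}z$ is a nonzero multiple of $\operatorname{Im}(e^{i\bar Nz+i\vartheta}A)$ for some real $\vartheta$. Take
$$\Theta(z)=\bar Nz+\vartheta+\frac1{2i}\log\Big(A(z)\big/\overline{A(\bar z)}\Big).$$
The bound on $\Theta'$ follows from Cauchy's estimate. ∎

The second lemma traps a wave in a single patch.

**Lemma 2.** *For every $T>0$ there is $J_0=J_0(T,d,\lambda,\mu)$ with the following property. Let $J\ge\max\{J_0,(\log N)^2\}$ be an integer, let $H=J^5$, and let $k,\delta$ satisfy*
$$H^{10}\le k\le NH^{-10},\qquad H^4\le M:=\bar N\delta/4\le2H^4.\tag{10}$$
*Let $Q\subset[-\frac12,\frac12]^d$ be a coordinate cube of side $1/J$ in the variables $z$. Suppose that $\frac12\le\rho\le2$ in $\overline\Omega$ and*
$$\rho=\frac{1+\delta\cos2kz_1}{\cos^2z_1}\quad\text{for }z\in Q.\tag{11}$$
*Then, given $J$ normalized forms, (4) has a solution with $E^N=1$ that satisfies (5) with $U$ replaced by $\{x:z\in Q\}$, $K_N$ by $k/4$, and $e^{-R_N}$ by $e^{-J/2}$.*

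*Proof.* Constants depend only on $T,d,\lambda,\mu$. We call a quantity *negligible* if it is bounded by $N^C2^{-J}$. Since $\log N\le\sqrt J$, such a quantity is at most $e^{-J/2}$ when $J_0$ is large. Note that $N\ge H^{20}$.

**Step 1. The amplitude equations.** Put
$$c=\sqrt{\lambda+2\mu},\qquad\tau=c(\bar N-k-M),\qquad S_j=jkz_1-\operatorname{sgn}(j)\,\Theta(z_1)\quad(j\text{ odd}).$$
We look for an approximate solution
$$\Phi=e^{i\tau t}\cos^{1/2}z_1\sum_j a_j(t,z)\,e^{iS_j},\qquad a_j=(p_j,q_j)\in\mathbb C\times\mathbb C^{d-1}.$$
The amplitudes are smooth, have compact support in $Q$, and vanish for $|j|>H-2$. When $d=1$ the components $q_j$ are absent.

By Lemma 1, $e^{i\Theta}=e^{-i\Theta}$ at the nodes in $Q$. At these nodes, therefore,
$$2\cos(2kz_1)\,e^{iS_j}=e^{iS_{j+2}}+e^{iS_{j-2}}\quad\text{for every odd }j.$$
For $j=\pm1$ this is the aliasing identity, and it fails between the nodes. Together with (11) it gives, at the nodes in $Q$,
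$$\Delta^*\Phi-\rho\Phi_{tt}=e^{i\tau t}\cos^{-3/2}z_1\sum_j(\mathcal Pa)_j\,e^{iS_j},\tag{12}$$
where
$$(\mathcal Pa)_j=e^{-iS_j}\cos^{3/2}z_1\,\Delta^*\big(\cos^{1/2}z_1\,e^{iS_j}a_j\big)+(\tau-i\partial_t)^2\Big(a_j+\frac\delta2(a_{j-2}+a_{j+2})\Big).$$

For $n\le4J$ define
$$[f]_n=\max_{|\alpha|\le n}H^{-|\alpha|}\sup_{[0,T]\times Q}|\partial_{t,z}^\alpha f|.$$
Then $[\partial f]_{n-1}\le H[f]_n$ and $[\int_0^tf]_n\le(T+1)[f]_n$. If $b$ is holomorphic and $|b|\le1$ in the polydisc $|z_l|<3/4$, then $|\partial^\alpha b|\le\alpha!\,4^{|\alpha|}$ on $Q$. Leibniz's formula gives
$$[bf]_n\le\sum_\alpha(4n/H)^{|\alpha|}[f]_n\le2^d[f]_n.\tag{13}$$
In this step, $O(A)$ denotes a linear differential operator with coefficients independent of $t$ whose norm from $[\cdot]_n$ to $[\cdot]_{n-2}$ is at most $CA$, for $2\le n\le4J$.

After conjugation by $\cos^{1/2}z_1\,e^{iS_j}$, the derivative $\partial_{x_1}$ is $O(N)$ and the other space derivatives are $O(H)$. By (9) and Lemma 1, the operator $\cos^2z_1\,\partial_{x_1}^2$ becomes, for $|j|\le H$,
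$$(\partial_{z_1}+iS_j')^2+\tfrac14-V=-(\bar N-|j|k)^2-2i\operatorname{sgn}(j)\bar N\partial_{z_1}+O(kH^2).$$
We also have
$$(\tau-i\partial_t)^2=c^2(\bar N-k)^2-2c^2\bar NM-2ic\bar N\partial_t+O(kH^4).$$
Let $\mathcal E_j$ be the first component of $(\mathcal Pa)_j$ divided by $2c^2\bar N$. Let $\mathcal F_j$ be the remaining components divided by $(\lambda+\mu)\bar N^2$. Using (10) and $c^2-\mu=\lambda+\mu$, we obtain
$$\begin{aligned}\mathcal E_j={}&-ic^{-1}\partial_tp_j-i\operatorname{sgn}(j)\partial_{z_1}p_j+(\beta_j-M)p_j+M(p_{j-2}+p_{j+2})\\&+O(H^{-6})(p_{j-2},p_j,p_{j+2})+O(H)q_j,\\ \mathcal F_j={}&q_j+O(H^{-9})(p_j,q_{j-2},q_j,q_{j+2}).\end{aligned}\tag{14}$$
Here
$$\beta_j=\frac{(\bar N-k)^2-(\bar N-|j|k)^2}{2\bar N},$$
so $\beta_{\pm1}=0$, and $\beta_j\ge k\ge H^{10}$ for $3\le|j|\le H$.

**Step 2. Solving them up to a negligible error.** Replace $p_1,p_{-1}$ by $p_\pm=p_1\pm p_{-1}$. Up to the $O$ terms in (14),
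$$\begin{aligned}\mathcal E_1+\mathcal E_{-1}&=-ic^{-1}\partial_tp_+-i\partial_{z_1}p_-+M(p_3+p_{-3}),\\ \mathcal E_1-\mathcal E_{-1}&=-2Mp_--ic^{-1}\partial_tp_--i\partial_{z_1}p_++M(p_3-p_{-3}).\end{aligned}$$
Define
$$\begin{aligned}\mathcal Sa&=\big(\mathcal E_1+\mathcal E_{-1},\ \mathcal E_1-\mathcal E_{-1},\ (\mathcal E_j)_{|j|\ge3},\ (\mathcal F_j)_j\big),\\ \mathcal S_0a&=\big(-ic^{-1}\partial_tp_+,\ -2Mp_-,\ (\beta_jp_j)_{|j|\ge3},\ (q_j)_j\big),\\ [\![a]\!]_n&=[p_+]_n+H^2[p_-]_n+H^5\sum_{|j|\ge3}[p_j]_n+H^5\sum_j[q_j]_n.\end{aligned}$$
Let $\mathcal G$ be the right inverse of $\mathcal S_0$ that applies $ic\int_0^t$ to the first block and divides the others by their coefficients. Put $\mathcal K=-\mathcal G(\mathcal S-\mathcal S_0)$.

Suppose that $[\![a]\!]_n\le1$. The four blocks of $(\mathcal S-\mathcal S_0)a$, measured in $[\cdot]_{n-2}$ and summed over $j$, are bounded respectively by
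$$CH^{-1},\qquad CH,\qquad CH^4,\qquad CH^{-9}.\tag{15}$$
Applying $\mathcal G$ and the weights in $[\![\cdot]\!]$ multiplies these bounds by at most $C$, $H^{-2}$, $H^{-5}$ and $H^5$. Hence
$$[\![\mathcal Ka]\!]_{n-2}\le CH^{-1}[\![a]\!]_n,$$
and $CH^{-1}\le\frac12$ when $J_0$ is large.

Take a real $\chi\in C_c^\infty(Q)$ with $[\chi]_{4J}\le1$. Let $a^0$ have $p_+=\chi$ and all other components zero, so that $\mathcal S_0a^0=0$. Set
$$a=\sum_{h=0}^J\mathcal K^ha^0.$$
Each application of $\mathcal K$ raises the largest $|j|$ by at most two and the degree in $t$ by at most one. It does not enlarge the support in $z$. So $a$ is admissible, depends linearly on $\chi$, and is a polynomial of degree at most $J$ in $t$. Moreover,
$$[\![a-a^0]\!]_{2J}\le CH^{-1},\qquad\mathcal Sa=(\mathcal S-\mathcal S_0)\mathcal K^Ja^0.\tag{16}$$
By (12) and (15), $\rho\Phi_{tt}-\Delta^*\Phi$ is negligible at the nodes in $Q$. At all other nodes it is zero.

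**Step 3. Passing to polynomials.** Expand $\Phi/\prod_l(1-x_l^2)$ in products of Chebyshev polynomials, indexed by $\mathbf n=(n_1,\dots,n_d)$. Since $T_n(\sin z)=\cos(n\pi/2-nz)$, each coefficient is a combination, with bounded factors, of the integrals
$$e^{i\tau t}\int b_j(t,z)e^{i\xi\cdot z}\,dz,\qquad\xi=\big(\pm n_1-\operatorname{sgn}(j)(\bar N-|j|k),\ \pm n_2,\dots,\pm n_d\big).$$
Here $b_j$ is $a_j$ times a bounded holomorphic function. By (13) and (16), $\sum_j[b_j]_{2J}\le C$.

If $|\mathbf n|_\infty>N-k/2$, then $|\xi|_\infty\ge|\mathbf n|_\infty-\bar N+k$. Thus $|\xi|_\infty\ge k/3\ge2H$ and $|\mathbf n|_\infty\le2N|\xi|_\infty$. Integrate by parts $J+d+5$ times in a direction where $|\xi_l|$ is largest. The coefficient and its first two time derivatives are then bounded by
$$CN^2\,2^{-J}\big(2NH/|\mathbf n|_\infty\big)^{d+5}.$$
The $C^2$ norm of the Chebyshev product is at most $C|\mathbf n|_\infty^4$, so these terms have a negligible sum in $C^2(\overline\Omega)$.

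Discard these terms, multiply by $\prod_l(1-x_l^2)$ and take the real part. We obtain $\psi(t)\in V_N$, of degree at most $N-k/2+2$ in each variable, such that
$$\Pi_{k/4}\psi=0,\qquad\|\partial_t^h(\psi-\operatorname{Re}\Phi)\|_{C^2(\overline\Omega)}\ \text{ is negligible for }h=0,1,2.\tag{17}$$
In particular, $\rho\psi_{tt}-\Delta^*\psi$ is negligible on $C^\Omega$. Let $\phi^N$ be the solution of (4) with the initial data of $\psi$. By (8), Poincaré's inequality and (7), both $\phi^N-\psi$ and its time derivative are negligible on $[0,T]\times\overline\Omega$.

**Step 4. Choice of $\chi$.** Let $D=2J(J+1)+1$, and take $D$ disjoint open subcubes of $Q$ of side $1/(JD)$. In each one choose a smooth cutoff $0\le\chi_i\le1$, equal to 1 on the concentric cube of half the side, with
$$|\partial^\alpha\chi_i|\le(CJ^2D)^{|\alpha|}\le H^{|\alpha|}\quad\text{for }|\alpha|\le4J.$$
Such cutoffs are obtained by convolving an indicator function with $4J$ mollifiers and putting each derivative on a different factor [13, Section 1.4].

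Let $\chi=\sum c_i\chi_i$ with real $c_i$. For each given form $\Lambda$, the function $\Lambda(\psi,\psi_t)$ is a combination of $t^h\cos\tau t$ and $t^h\sin\tau t$, $0\le h\le J$, with coefficients linear in $(c_i)$. Since $D>2J(J+1)$, we can make all $J$ of these functions vanish identically, with $\max|c_i|=1$. Then $[\chi]_{4J}\le1$. By (17) and the support of $\Phi$, all the quantities to be estimated are negligible.

It remains to normalize. By (16), the first component of $\Phi(0)$ differs from $\chi\cos^{1/2}z_1\cos S_1$ by at most $C/H$. We have $|\chi|=1$ on a cube of side at least $1/(10J^3)$, and $|S_1'|\ge N/2$. So $|\cos S_1|=1$ somewhere in that cube, and $\sup|\psi(0)|\ge1/2$. By (7) and Poincaré's inequality, $E^N\ge N^{-C}$. Division by $\sqrt{E^N}$ therefore keeps negligible quantities negligible. ∎

**Proof of Theorem 1.** We use one patch for each dyadic range of $N$. Put
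$$J_n=8n^2+2\max_{2^n\le N<2^{n+1}}R_N,\qquad H_n=J_n^5,\qquad k_n=2^{\theta n}H_n^{10},\qquad\delta_n=4H_n^4\,2^{-n}.$$
By hypothesis, $\log H_n=o(n)$. Fix $\zeta\in C_c^\infty((-1,1)^d)$ equal to 1 on $[-\frac12,\frac12]^d$. Let $z^{(n)}=(1/n,0,\dots,0)$, and let $Q_n$ be the cube with center $z^{(n)}$ and side $1/J_n$. The functions $\zeta_n(z)=\zeta(8n^2(z-z^{(n)}))$ have disjoint supports, and $\zeta_n=1$ on $Q_n$. Define
$$\rho(x)=1+\frac1{1-x_1^2}\Big(x_1^2\,\zeta(x/r)+\sum_{n\ge n_0}\delta_n\,\zeta_n(z)\cos2k_nz_1\Big).$$

The $n$-th term of the series has $C^s$ norm at most $C_s\delta_nk_n^s=2^{-(1-s\theta)n+o(n)}$. So the series converges in $C^s$ for every $s<1/\theta$. The term $x_1^2\zeta(x/r)$ has $C^{s_0}$ norm $O(r^{2-s_0})$. Choose first $r<\varepsilon$ small and then $n_0$ large. We obtain $\|\rho-1\|_{C^{s_0}}<\varepsilon$, $\rho=1$ outside $U$, and $\zeta(x/r)=1$ on the support of each $\zeta_n$, $n\ge n_0$. Hence (11) holds on $Q_n$, with $k_n$ and $\delta_n$.

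Now fix $T$ and let $2^n\le N<2^{n+1}$. Then $H_n^4\le\bar N\delta_n/4\le2H_n^4$ and $J_n\ge(\log N)^2$. For large $n$ we also have $J_n\ge J_0$ and, because $\theta<1$, $k_n\le NH_n^{-10}$. Lemma 2 applies. Since $J_n\ge2R_N$ and $k_n/4\ge K_N$, it gives (5). ∎

**Proof of Theorem 2.** Write $\phi=\phi^N$, $v=\phi_t$ and $K=K_N$, and let $\mathcal O$ be the right-hand side of (6). We use the multiplier of [1, 2],
$$w=m\cdot\nabla\phi+\tfrac{d-1}2\phi\in\mathbb P_N^d,$$
in the discrete inner product.

We start with the boundary nodes. We have $w=2\partial_\nu\phi$ on $\Gamma$, and $w=0$ on the edges and on the other faces. The endpoint weight of the quadrature is $2/(N(N+1))$. So (4) gives
$$|(\rho\phi_{tt}-\Delta^*\phi,w)_N|\le CN^{-2}|\Delta^*\phi|_{L^2(\Gamma)}|\partial_\nu\phi|_{L^2(\Gamma)}.$$
On a face, $|\nabla\phi|\le C|B_1\phi|$, and $\Delta^*\phi-B_2\phi$ is the tangential gradient of $(\lambda+\mu)\operatorname{div}\phi$. Applying (7) on each face, we get
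$$|(\rho\phi_{tt}-\Delta^*\phi,w)_N|\le C\int_\Gamma\big(|B_1\phi|^2+|B_2\phi|^2\big).\tag{18}$$

Next we treat the elastic term. With $W=\mu|\nabla\phi|^2+(\lambda+\mu)|\operatorname{div}\phi|^2$, integration by parts gives
$$-\int_\Omega\Delta^*\phi\cdot w=\frac12\int_\Omega W-\int_\Gamma W.$$
For $p,q\in\mathbb P_N$, orthogonality of the Legendre products gives $|(p,q)_N-\int pq|\le C|\Pi_1p|_{L^2}|\Pi_1q|_{L^2}$. The operators $\partial_l$ and $m\cdot\nabla$ preserve $\mathbb P_{N-1}$, which is the kernel of $\Pi_1$. Hence, by (7),
$$-(\Delta^*\phi,w)_N\ge\tfrac12(W,1)_N-C\int_\Gamma|B_1\phi|^2-CN^6|\Pi_1\phi|_{L^2}^2.\tag{19}$$

We now turn to the kinetic term, where the aliasing occurs. Let $f\in C^s[-1,1]$, and let $y$ be a polynomial of degree at most $N$ in one variable with $y(\pm1)=0$. We claim that
$$|2(fy,y')_N+(f'y,y)_N|\le C\|f\|_{C^s}\big(NK^{-s}\|y\|_N^2+N^2\|\Pi_Ky\|_N^2\big).\tag{20}$$
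Assume that $\|f\|_{C^s}=1$. By Gopengauz's theorem [14], for large $K$ there is a polynomial $P$ of degree at most $K$ with
$$|f^{(i)}(x)-P^{(i)}(x)|\le C_s\big(\sqrt{1-x^2}/K\big)^{s-i},\qquad i=0,1,\quad|x|\le1.$$
If $y=\sum y_nL_n$, then, because $L_N'$ vanishes at the interior nodes,
$$((1-x^2)y',y')_N=\sum_{n<N}n(n+1)\,y_n^2\,|L_n|^2_{L^2}\le N^2\|y\|_N^2.$$
So $f-P$ contributes at most $C(NK^{-s}+K^{1-s})\|y\|_N^2$ to (20), and $K^{1-s}\le NK^{-s}$.

The contribution of $P$ is the quadrature of $(Py^2)'$, whose integral is zero. The polynomial $\big(Py^2-P(\Pi_Ky)^2\big)'$ has degree at most $2N-1$. This contribution therefore equals the quadrature error for $\big(P(\Pi_Ky)^2\big)'$, which is at most $CN^2\|\Pi_Ky\|_N^2$ by (7). This proves (20).

Apply (20) to each component of $v$, on each grid line in the direction $x_l$, with $f=m_l\rho$. Summing over lines and directions gives
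$$(\rho\phi_{tt},w)_N\ge\frac d{dt}(\rho v,w)_N+\frac12\big((\rho+m\cdot\nabla\rho)v,v\big)_N-CNK^{-s}E^N-CN^2|\Pi_Kv|_{L^2}^2.\tag{21}$$

Finally we estimate $(\rho v,w)_N$ at $t=0,T$. Integration by parts gives $|w|_{L^2}\le|m\cdot\nabla\phi|_{L^2}\le2\sqrt d\,|\nabla\phi|_{L^2}$. As in (19), $\|w\|_N\le|w|_{L^2}+CN^2|\Pi_1\phi|_{L^2}$. The last term is at most $C\sqrt{\mathcal O}$ at every time, by the embedding of $H^1(0,T)$ in $C[0,T]$. Hence
$$|(\rho v,w)_N|\le\frac{2\sqrt{d\max\rho}}{\sqrt\mu}E^N+C\sqrt{E^N\mathcal O}.$$
Combining (18), (19), (21) and (2), and integrating in time, we obtain
$$\big(\kappa(T-T_\rho)-CNK^{-s}\big)E^N\le C\mathcal O+C\sqrt{E^N\mathcal O}.$$
Since $NK^{-s}\to0$, (6) follows from Young's inequality. ∎

## 3 Application: boundary control

Let $\rho$ be the $C^\infty$ density of Theorem 1 with $\theta=0$, $R_N\ge(\log N)^2$ and $\varepsilon$ small enough for (2) to hold. By duality [1], for $T>T_\rho$ the continuous system can be driven to rest from any initial data in $(L^2)^d\times(H^{-1})^d$, by a control in $L^2((0,T)\times\Gamma)^d$.

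As in [9], the discrete problem has a boundary control $f^N$, which is polynomial on each face, and an artificial control $g^N$. The state $u^N(t)\in\mathbb P_N^d$ satisfies
$$\begin{cases}\rho\,u^N_{tt}-\Delta^*u^N=\mathcal B_Ng^N&\text{on }(0,T)\times C^\Omega,\\ u^N=f^N\mathbf 1_\Gamma&\text{at the boundary nodes},\\ (u^N,u_t^N)(0)=(u^0,u^1)&\text{on }C^\Omega.\end{cases}\tag{22}$$
We ask that $u^N(T)=u_t^N(T)=0$ on $C^\Omega$. We allow $\mathcal B_N$ to be any linear map from a Hilbert space into $\mathbb P_N^d$ such that
$$|(\mathcal B_Ng,\psi)_N|\le CN^p|g|\Big(\sup_{\overline\Omega\setminus U}|\psi|+|\Pi_{R_N}\psi|_{L^2}+\max_{i\le R_N}|(b_i^N,\psi)_N|\Big),\qquad\psi\in V_N.\tag{23}$$
Here $C$ and $p$ are fixed, and the $b_i^N$ are arbitrary profiles with $\|b_i^N\|_N\le1$.

The artificial controls of [9] satisfy (23) by Markov's inequality, since their pairing with $\psi$ involves only the boundary values of $\partial_\nu^2\psi$ (see [8, formula (19)]). Condition (23) also allows controls at every node outside $U$, controls on the highest $R_N$ degrees, and $R_N$ scalar controls acting anywhere in $\Omega$.

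**Corollary 1.** *For this density, let $T>0$ and let $(\mathcal B_N)$ satisfy (23). There are data $u^0,u^1\in C_c^\infty(\Omega)^d$ such that, for infinitely many $N$, any controls that drive (22) to rest satisfy*
$$|f^N|_{L^2((0,T)\times\Gamma)}+|g^N|_{L^2(0,T)}\ge e^{R_N/3}.$$

*Proof.* Let $\phi^N$ be given by Theorem 1 for the forms $3^{-d/2}(b_i^N,\phi^0)_N$. Put
$$\ell_N(u^0,u^1)=(\rho u^1,\phi^N(0))_N-(\rho u^0,\phi_t^N(0))_N.$$
Take the discrete product of (22) with $\phi^N$, and integrate by parts twice in time and in space. If $u^N$ is driven to rest, this expresses $\ell_N(u^0,u^1)$ through the time integrals of $(\mathcal B_Ng^N,\phi^N)_N$ and of boundary quadratures of $f^N\cdot B_1\phi^N$ and $f^N\cdot\Delta^*\phi^N$. By (5), (23) and Markov's inequality,
$$|\ell_N(u^0,u^1)|\le N^Ce^{-R_N}\big(|f^N|_{L^2}+|g^N|_{L^2}\big).\tag{24}$$

Fix $\eta\in C_c^\infty(\Omega)$ with $\eta\ge0$ and $\eta=1$ on $U$. Let $X$ be the Fréchet space of smooth pairs supported in $\operatorname{supp}\eta$. By (7) and Markov's inequality, each seminorm of
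$$y_N=\eta\,\big(-\phi_t^N(0),\phi^N(0)\big)\in X$$
grows at most polynomially in $N$. On the other hand, (5), (7) and $E^N=1$ give, for large $N$,
$$\ell_N(y_N)\ge\tfrac12\big(\|\phi^N(0)\|_N^2+\|\phi_t^N(0)\|_N^2\big)-Ce^{-2R_N}\ge C^{-1}N^{-4}.$$
Since $R_N\ge(\log N)^2$, the forms $e^{R_N/2}\ell_N$ are not equicontinuous on $X$. By the Banach–Steinhaus theorem there is $(u^0,u^1)\in X$ with $|\ell_N(u^0,u^1)|\ge e^{-R_N/2}$ for infinitely many $N$. The result follows from (24). ∎
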